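# SHARP FINITE ELEMENT ERROR ESTIMATES, UNIFORM IN THE NUMBER OF ACTUATORS, FOR SPARSE ELLIPTIC CONTROL WITH TYPICAL POINTWISE STATE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of convergence of linear finite elements for sparse elliptic optimal control when the constant may depend neither on the number nor on the conditioning of the actuators. The problem is linear–quadratic with a 1–norm penalty, finitely many interior pointwise state constraints and a Slater point. The domain is a convex polygon, the coefficients are smooth and the meshes are quasi–uniform. If the actuators are bounded in $C^s$, with $s>0$ not an integer, the $L^2$ error of the optimal state is of order
$$(h^2|\log h|)^{(s+3)/(s+6)}$$
for all state bounds outside a set whose local measure tends to zero with $h$. No Tikhonov term, coercivity or nondegeneracy is needed. Examples show that this order is attained, logarithm included, and that the exceptional set cannot be omitted. For uniformly analytic actuators the bound improves to $h^2|\log h|^9$. The estimates extend to measure–valued controls over a continuum of such actuators. For a continuum of interior state constraints, uniformly smooth actuators and randomly perturbed bounds, filtering the discrete constraint yields every order below two.

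**Key words.** Sparse optimal control, state constraints, finite elements, dimension–independent error estimates, lower bounds, semi–infinite optimization.

**AMS subject classifications.** 49M25, 49K40, 65N15, 65N30, 90C34.

## 1. Introduction

A 1–norm penalty in an optimal control problem serves to choose a few actuators out of many candidates [21]. The selection is most useful when the list of candidates is long. A long list, however, contains actuators whose effects on the state are almost indistinguishable. If the state must also stay below prescribed bounds, the resulting problem is large, nonsmooth and badly conditioned.

We study how accurately linear finite elements solve such a problem, with $M$ actuators $e_1,\dots,e_M$ and $\ell$ pointwise state constraints. We look for estimates that remain valid however large $M$ is and however close the actuators are to each other.

For fixed actuators, Merino, Tröltzsch and Vexler [16] proved the order $h^2|\log h|$ under strong regularity. Merino and Nenjer [15] obtained this order for the sparse linear–quadratic problem under a Slater condition, assuming either a Tikhonov term or a positive definite Gram matrix of the states. They first derive the order $h|\log h|^{1/2}$ and then improve it with a stability theorem of Robinson [18]. The second step gives no control of the constant as the actuators vary.

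For infinite–dimensional sparse problems without structural assumptions, the estimates we know of stop at first order. This is so for controls in measure spaces [4, 12, 17]. For one–dimensional BV controls, Hafemeyer, Mannel, Neitzel and Vexler [9] prove the order $h$ in general, and $h^2$ when there are finitely many nondegenerate jumps. With infinitely many state constraints, Merino, Neitzel and Tröltzsch [14] obtain $h|\log h|^{1/2}$, and $h^2|\log h|$ for special active sets.

We show that the uniform order is determined by the smoothness of the actuators. Suppose they are bounded in $C^s$, with $s$ not an integer, and that a Slater condition holds. On convex polygons with smooth coefficients and quasi–uniform meshes, the state in $L^2$ and the source term $\sum_iu_ie_i$ in $L^\infty$ converge with the orders
$$(h^2|\log h|)^{\frac{s+3}{s+6}}\qquad\text{and}\qquad(h^2|\log h|)^{\frac{s}{s+6}},$$
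respectively (Theorem 3.3). For every Slater bound $b$, these estimates hold with respect to an exact problem whose bounds differ from $b$ by $O(h^2|\log h|)$. For all $b$ outside a small set, they hold with respect to the original problem. The order for the state exceeds one for every $s>0$, and both orders approach two as $s\to\infty$.

Both orders are attained, logarithms included, on an explicit family of meshes and for a whole interval of bounds (Theorem 3.5). Hence the estimate of [15], which is better for each fixed $M$ as $h\to0$, is not uniform in $M$. For uniformly analytic actuators and nonexceptional bounds, its order does hold uniformly for the state and the source, up to a power of the logarithm (Theorem 3.4).

The proof treats the two ways in which the discretization enters separately. The error in the constraints is moved into the bounds, as in backward error analysis. What remains is the finite element error of the *difference* of two controls. We estimate it by the state of that difference, through an inequality of Gagliardo–Nirenberg type. The effect of moving the bounds is controlled by second differences of the value function, which are small on average.

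Several ingredients have precedents. Lemma 4.1 is a state–constrained version of a standard inequality, see [9, Lemma 4.1]. The averaging step is a quantitative form of Alexandrov's theorem [6], used in the spirit of smoothed analysis [20]. That correlated dictionaries can improve the slow rate of the Lasso is known in statistics [22]. That an irregular vertex can produce a logarithm in the pointwise finite element error is known from [1, 2, 10].

The estimates also apply to a continuum of Hölder actuators, although not to Dirac sources. With a filtered constraint, uniformly smooth actuators and random bounds, they give every order below two for semi–infinite problems, with no assumption on the active set (Theorem 6.2).

Section 2 contains the problem and its optimality conditions, and Section 3 the discretization and the main results. In Section 4 the discrete problem is related to an exact problem with perturbed bounds. The upper estimates are proved in Section 5 and extended in Section 6. The examples of Section 7 give the lower estimates.

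## 2. The sparse control problem and its optimality conditions

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$. Fix open sets $\Omega_0\Subset\Omega_1\Subset\Omega$, with $\Omega_1$ convex. The operator
$$Ay=-\sum_{i,j=1}^2\partial_j(a_{ij}\partial_iy)+a_0y$$
is symmetric and uniformly elliptic, with coefficients in $C^\infty(\bar\Omega)$ and $a_0\ge0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Consider

$$(\mathbf P_b)\qquad\begin{cases}\min\ J(u)=\dfrac12\|y-y_d\|^2+R(u),\qquad R(u)=\dfrac\alpha2\|u\|_2^2+\beta\|u\|_1,\\[1mm] \text{subject to:}\\ Ay=Eu:=\sum_{i=1}^Mu_ie_i\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\\ y(x_j)\le b_j,\quad j=1,\dots,\ell,\\ u\in\mathcal U_{ad}.\end{cases}$$

Here $\alpha\ge0$, $\beta>0$, $x_j\in\Omega_0$, and $\mathcal U_{ad}\subset\mathbb R^M$ is closed and convex, for instance a box. Throughout, $s>0$ is not an integer and $C^s=C^{\lfloor s\rfloor,\,s-\lfloor s\rfloor}$. Let $Gf\in H_0^1(\Omega)$ be the solution of $Ay=f$. We recall $H^2$ regularity on convex domains [8] and the interior Schauder estimates [7, Chapter 6].

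**PROPOSITION 2.1.** *We have $\|Gf\|_{H^2(\Omega)}\le C\|f\|$ and $\|Gf\|_{C^{s+2}(\bar\Omega_1)}\le C\|f\|_{C^s(\bar\Omega)}$.*

We set
$$Su=GEu,\qquad Zu=[(Su)(x_j)]_{j=1}^\ell,\qquad |u|_\alpha^2=\|Su\|^2+\alpha\|u\|_2^2 .$$

*Hypothesis 2.2.* There are $B>0$ and $u^\circ\in\mathcal U_{ad}$ such that $\|y_d\|\le B$, $R(u^\circ)\le B$, and $\|e_i\|_{C^s(\bar\Omega)}\le B$ for all $i$.

Fix $\sigma>0$. The bounds for which $u^\circ$ is a Slater point with margin $\sigma$ form the convex set
$$\mathcal B_\sigma=\{b\in\mathbb R^\ell:\ b_j\ge(Zu^\circ)_j+\sigma\ \text{ for all }j\}.$$

The positive constants $C,c,\Lambda,h_0$ below depend only on $\Omega,\Omega_0,\Omega_1,A,s,\beta,B,\sigma$ and the constant of Hypothesis 3.1. Subject to Hypothesis 2.2, **they are independent of $M$, $\ell$, $\alpha$, $b$, $\mathcal U_{ad}$, the points $x_j$ and the choice of the $e_i$.** The actuators may be linearly dependent.

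Let $V(b)$ denote the optimal value of $(\mathbf P_b)$.

**THEOREM 2.3.** *Let Hypothesis 2.2 hold and $b\in\mathcal B_{\sigma/2}$. Then $(\mathbf P_b)$ has a solution. Every solution $\bar u$ satisfies $J(\bar u)+\|\bar u\|_1\le C$ and has a multiplier $\nu\ge0$ with $\|\nu\|_1\le\Lambda$ and $\nu\cdot(Z\bar u-b)=0$. For all $u\in\mathcal U_{ad}$,*
$$J(u)+\nu\cdot(Zu-b)\ge V(b)+\tfrac12|u-\bar u|_\alpha^2,\tag{2.1}$$
*or equivalently,*
$$(S\bar u-y_d,S(u-\bar u))+\nu\cdot Z(u-\bar u)+R(u)-R(\bar u)\ge\tfrac\alpha2\|u-\bar u\|_2^2.\tag{2.2}$$
*The optimal state $\bar y=S\bar u$ and the optimal source $E\bar u$ are unique.*

*Proof.* Existence and the first bound follow from $\beta\|u\|_1\le J(u)$ and $J(u^\circ)\le C$. The problem is convex and has a strictly feasible point. By [13, §8.3], there is $\nu\ge0$ with $\nu\cdot(Z\bar u-b)=0$ such that $\bar u$ minimizes $J(u)+\nu\cdot(Zu-b)$ on $\mathcal U_{ad}$.

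This function remains convex after subtracting $\frac12|u|_\alpha^2$, which gives (2.1). Expanding the tracking term gives (2.2). The choice $u=u^\circ$ in (2.1) yields $\frac\sigma2\|\nu\|_1\le J(u^\circ)$. Choosing a second solution for $u$ shows that $\bar y$, and hence $E\bar u=A\bar y$, is unique. ∎

## 3. Finite element approximation

### 3.1. The discrete state equation

Let $(\mathcal T_h)$ be a family of conforming triangulations of $\bar\Omega$, where $h$ is the largest diameter of a triangle.

*Hypothesis 3.1.* There is $c_0>0$ such that every triangle of $\mathcal T_h$ contains a disc of radius $c_0h$.

Let $Y_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let $G_hf\in Y_h$ be the Galerkin approximation of $Gf$. We put
$$S_h=G_hE,\qquad Z_hu=[(S_hu)(x_j)]_{j=1}^\ell,\qquad\varepsilon_h=h^2|\log h|.$$
We use the classical $L^2$ estimate [5] and its combination with the interior estimate of Schatz and Wahlbin [19, Corollary 5.1].

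**PROPOSITION 3.2.** *For $h\le h_0$,*
$$\|Gf-G_hf\|\le Ch^2\|f\|,\tag{3.1a}$$
$$\|Gf-G_hf\|_{L^\infty(\Omega_0)}\le C\varepsilon_h\big(\|Gf\|_{W^{2,\infty}(\Omega_1)}+\|f\|\big).\tag{3.1b}$$

In particular, by Proposition 2.1,
$$\|(S-S_h)u\|\le Ch^2\|u\|_1,\qquad\|(Z-Z_h)u\|_\infty\le C\varepsilon_h\|u\|_1.\tag{3.2}$$

### 3.2. The discrete control problem

The discrete problem is
$$(\mathbf P_b^h)\qquad\min_{u\in\mathcal U_{ad}}\ J_h(u)=\frac12\|S_hu-y_d\|^2+R(u)\quad\text{subject to}\quad Z_hu\le b.$$

Let $b\in\mathcal B_\sigma$ and $h\le h_0$. By (3.2), $u^\circ$ is a Slater point of $(\mathbf P_b^h)$ with margin $\sigma/2$. Hence Theorem 2.3 holds with $S_h,Z_h$ in place of $S,Z$, except for the uniqueness of the source. We denote by $\bar u^h$ any solution, by $\bar y^h=S_h\bar u^h$ its state and by $\nu^h$ a multiplier. They satisfy
$$\|\bar u^h\|_1+\|\bar y^h-y_d\|+\|\nu^h\|_1\le C.\tag{3.3}$$

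We can now state the main result.

**THEOREM 3.3.** *Let Hypotheses 2.2 and 3.1 hold, and let $h\le h_0$.*

*(i) For every $b\in\mathcal B_\sigma$ and every solution $\bar u^h$ of $(\mathbf P^h_b)$, there is $b^h\in\mathcal B_{\sigma/2}$ with $\|b^h-b\|_\infty\le C\varepsilon_h$ such that every optimal pair $(\bar y,\bar u)$ of $(\mathbf P_{b^h})$ satisfies*
$$\|\bar y-\bar y^h\|+\sqrt\alpha\,\|\bar u-\bar u^h\|_2\le C\varepsilon_h^{\frac{s+3}{s+6}},\tag{3.4a}$$
$$\|E\bar u-E\bar u^h\|_{L^\infty(\Omega)}\le C\varepsilon_h^{\frac s{s+6}}.\tag{3.4b}$$

*(ii) Let $Q\subset\mathcal B_\sigma$ be an axis–parallel cube of side $r\le1$. There is a set $\mathcal N_h\subset Q$ with*
$$\frac{|\mathcal N_h|}{|Q|}\le\frac{C\ell^2}r\,\varepsilon_h^{\frac6{s+6}}\tag{3.5}$$
*such that, for $b\in Q\setminus\mathcal N_h$, the estimates (3.4) hold for all solutions of $(\mathbf P_b)$ and $(\mathbf P_b^h)$.*

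**THEOREM 3.4.** *Suppose in addition that $\|\partial^\mu e_i\|_{L^\infty(\Omega)}\le B^{|\mu|+1}|\mu|!$ for all $i$ and all multi–indices $\mu$. Then Theorem 3.3 holds with the right–hand sides of (3.4a), (3.4b) and (3.5) replaced, respectively, by*
$$Ch^2|\log h|^9,\qquad Ch^2|\log h|^{15},\qquad C\ell^2r^{-1}|\log h|^{-16}.$$

We have not optimized these logarithmic powers. The orders in (3.4), on the other hand, cannot be improved in either part of Theorem 3.3.

**THEOREM 3.5.** *Let $\Omega=(-1,1)^2$, $A=-\Delta$, $y_d=0$, $\alpha=0$, $\beta=1$, $\mathcal U_{ad}=\mathbb R^M$, $\ell=1$ and $x_1=0$. For each noninteger $s>0$ there are meshes satisfying Hypothesis 3.1 and a fixed linearly independent sequence $e_1,e_2,\dots$ with the following properties.*

*Hypothesis 2.2 holds uniformly in $M$, and $[-2,-1]\subset\mathcal B_1$. If $h\le h_0$, $M\ge|\log h|$ and $b\in[-2,-1]$, then every solution of $(\mathbf P_b^h)$ satisfies*
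$$\|\bar y-\bar y^h\|\ge c\,\varepsilon_h^{\frac{s+3}{s+6}},\qquad\|E\bar u-E\bar u^h\|_{L^\infty(\Omega)}\ge c\,\varepsilon_h^{\frac s{s+6}},$$
*where $(\bar y,\bar u)$ is an optimal pair of $(\mathbf P_{b'})$ for an arbitrary $b'\in\mathbb R$.*

For $\alpha=0$ we measure the control through its source term, because the coefficient vector has no uniform rate (Example 2). Theorems 3.3 and 3.4 are proved in Section 5, and Theorem 3.5 in Section 7.

## 4. Comparison of $(\mathbf P_b^h)$ with a problem with perturbed bounds

Given $b\in\mathcal B_\sigma$ and a discrete solution $\bar u^h$, define
$$b^h=b+(Z-Z_h)\bar u^h.\tag{4.1}$$
Then $Z\bar u^h-b^h=Z_h\bar u^h-b$, so $\bar u^h$ has the same slacks in $(\mathbf P_{b^h})$ as in $(\mathbf P_b^h)$. By (3.2) and (3.3), $\|b^h-b\|_\infty\le C_0\varepsilon_h$ for some constant $C_0$. Thus $b^h\in\mathcal B_{\sigma/2}$ for $h\le h_0$.

**LEMMA 4.1.** *Let $\tilde u$ solve $(\mathbf P_{b^h})$ and let $d=\tilde u-\bar u^h$. Then*
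$$|d|_\alpha^2\le C\big(h^2\|Sd\|+\|(S-S_h)d\|+\|(Z-Z_h)d\|_\infty\big).$$

*Proof.* Let $\tilde\nu$ be a multiplier for $\tilde u$. Complementarity and (4.1) give
$$-\tilde\nu\cdot Zd=\tilde\nu\cdot(Z\bar u^h-b^h)\le0,\qquad\nu^h\cdot Zd=\nu^h\cdot(Z\tilde u-b^h)\le0.$$
Test (2.2) for $\tilde u$ with $\bar u^h$, test its discrete version with $\tilde u$, and add. With the two sign relations we obtain
$$\alpha\|d\|_2^2\le(\bar y^h-y_d,S_hd)-(S\tilde u-y_d,Sd)+\nu^h\cdot(Z_h-Z)d.$$
Since $\bar y^h-S\tilde u=(S_h-S)\bar u^h-Sd$, this is
$$|d|_\alpha^2\le((S_h-S)\bar u^h,Sd)+(\bar y^h-y_d,(S_h-S)d)+\nu^h\cdot(Z_h-Z)d.$$
The claim follows from (3.3) and the first estimate in (3.2). ∎

Next we measure the effect of moving the bounds. For a solution $\bar u$ of $(\mathbf P_b)$ with multiplier $\nu$, put
$$D(z)=V(b+z)-V(b)+\nu\cdot z.$$

**LEMMA 4.2.** *On $\mathcal B_{\sigma/2}$, the function $V$ is convex and $\Lambda$–Lipschitz for the maximum norm. If $b,b+z\in\mathcal B_{\sigma/2}$ and $\tilde u$ solves $(\mathbf P_{b+z})$, then*
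$$\tfrac12|\tilde u-\bar u|_\alpha^2\le D(z).\tag{4.2}$$

*Proof.* Convexity follows by taking convex combinations of feasible controls. For (4.2), insert $\tilde u$ in (2.1) and use $Z\tilde u-b\le z$. In particular $D(z)\ge0$, so $V(b)-V(b+z)\le\Lambda\|z\|_\infty$. Exchanging the two bounds gives the Lipschitz property. ∎

The perturbation $b^h-b$ depends on $b$ in an unknown way. We therefore need a majorant of $D$ that covers all small perturbations at once.

Let $\phi_1,\dots,\phi_L$ be directions in the space of bounds with $\|\phi_k\|_\infty\le1$, and let $0<L\tau\le\sigma/2$. For $b\in\mathcal B_\sigma$ define
$$W_k(b,\tau)=V(b+L\tau\phi_k)+V(b-L\tau\phi_k)-2V(b),\qquad W=\frac1L\sum_{k=1}^LW_k.$$
By convexity, these functions are nonnegative and nondecreasing in $\tau$.

**LEMMA 4.3.** *If $z=\sum_kt_k\phi_k$ with $|t_k|\le\tau$, then $D(z)\le W(b,\tau)$. Moreover, for every interval $I=[p,p']$ with $b+I\phi_k\subset\mathcal B_\sigma$,*
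$$\int_IW_k(b+t\phi_k,\tau)\,dt\le2\Lambda L^2\tau^2.\tag{4.3}$$

*Proof.* Since $D$ is convex and nonnegative,
$$D(z)\le\frac1L\sum_kD(Lt_k\phi_k)\le\frac1L\sum_k\big[D(L\tau\phi_k)+D(-L\tau\phi_k)\big]=W(b,\tau).$$
With $g(t)=V(b+t\phi_k)$ and $T=L\tau$, the integral in (4.3) equals
$$\int_0^T\big[g(p'+t)-g(p'+t-T)-g(p+t)+g(p+t-T)\big]\,dt.$$
By Lemma 4.2 this is at most $2\Lambda T^2$. ∎

## 5. Derivation of the order of convergence

Inserting (3.2) in Lemma 4.1 gives only the order $\varepsilon_h^{1/2}$. The improvement comes from the fact that $Sd$ is itself small.

**LEMMA 5.1.** *For all $u$ and all $0<\delta\le1$,*
$$\|Eu\|_{L^\infty(\Omega)}+\|Su\|_{W^{2,\infty}(\Omega_1)}\le C\big(\delta^{-3}\|Su\|+\delta^s\|u\|_1\big).$$

*Proof.* Let $y=Su$. Let $(\mathcal O,P)$ be either $(\Omega,A)$ or $(\Omega_1,\partial^\mu)$ with $|\mu|\le2$. By Hypothesis 2.2 and Proposition 2.1, $\|Py\|_{C^s(\bar{\mathcal O})}\le C\|u\|_1$.

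Fix a nonzero function $0\le\zeta\in C_c^\infty(\mathcal O)$. Equip the polynomials of degree at most $\lfloor s\rfloor$ with the inner product $(\zeta p,p')$. Evaluation at $x\in\mathcal O$ is represented by a polynomial $p_x$, whose coefficients are bounded uniformly in $x$. Set
$$\psi(x')=\delta^{-2}(\zeta p_x)\big(x+(x'-x)/\delta\big).$$

The support of $\psi$ lies in $(1-\delta)x+\delta\operatorname{supp}\zeta$. By convexity this is a compact subset of $\mathcal O$, and it lies within distance $C\delta$ of $x$. Furthermore, $(p,\psi)=p(x)$ for all polynomials of degree at most $\lfloor s\rfloor$, and
$$\|\psi\|_{L^1}\le C,\qquad\|\psi\|_{H^2}\le C\delta^{-3}.$$
Taylor's formula and integration by parts now give
$$|Py(x)-(Py,\psi)|\le C\delta^s\|u\|_1,\qquad|(Py,\psi)|=|(y,P^*\psi)|\le C\delta^{-3}\|y\|_{L^2(\operatorname{supp}\psi)}.\tag{5.1}$$
Taking the supremum over $x$ completes the proof. ∎

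**LEMMA 5.2.** *Under the assumptions of Theorem 3.4, for all $u$ and all integers $n\ge1$,*
$$\|Eu\|_{L^\infty(\Omega)}+n^{-2}\|Su\|_{W^{2,\infty}(\Omega_1)}\le C\big(n^6\|Su\|+2^{-n}\|u\|_1\big).$$

*Proof.* Assume $\|u\|_1=1$ and put $f=Eu$. Fix a partition of $\Omega$ into finitely many triangles $T$ of diameter at most $1/(8B)$. The Taylor polynomial $p$ of $f$ of degree $n$ at a point of $T$ satisfies $\|f-p\|_{C^1(T)}\le C2^{-n}$.

Markov's inequality [23] states that $\|\nabla p\|_{L^\infty(T)}\le Cn^2\|p\|_{L^\infty(T)}$. Shrinking $T$ towards a maximum point of $|p|$, we find a disc of radius $cn^{-2}$ in $T$ on which $p$ has one sign and $|p|\ge\frac12\|p\|_{L^\infty(T)}$. Let $\psi\ge0$ be a mollifier of unit mass supported in this disc. Then $\|A\psi\|\le Cn^6$, and
$$\tfrac12\|p\|_{L^\infty(T)}\le|(p,\psi)|\le|(Su,A\psi)|+C2^{-n}\le C(n^6\|Su\|+2^{-n}).$$

This bounds $\|f\|_{L^\infty(\Omega)}$. A second use of Markov's inequality bounds $n^{-2}\|f\|_{C^1(\bar\Omega)}$. Finally, apply Proposition 2.1 with $s=1/2$. ∎

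**Proof of Theorems 3.3 and 3.4.**

*Relative consistency.* For Theorem 3.3, choose
$$\delta=\varepsilon_h^{1/(s+6)},\qquad\rho=\delta^{s+3},$$
so that $\varepsilon_h\delta^{-3}=\rho$ and $\varepsilon_h\delta^s=\rho^2$. For Theorem 3.4, choose $n=\lceil4\log_2(1/h)\rceil$ and $\rho=h^2|\log h|^9$. In both cases $h^2\le\rho\le1$ for small $h$. Proposition 3.2, with Lemma 5.1 or Lemma 5.2 respectively, yields
$$\|(S-S_h)u\|+\|(Z-Z_h)u\|_\infty\le C\big(\rho\|Su\|+\rho^2\|u\|_1\big)\qquad\text{for all }u.\tag{5.2}$$

*Estimate for the perturbed bounds.* Let $b^h$, $\tilde u$ and $d$ be as in Lemma 4.1. Since $\|d\|_1\le C$, that lemma and (5.2) give $|d|_\alpha^2\le C(\rho|d|_\alpha+\rho^2)$. Therefore
$$|\tilde u-\bar u^h|_\alpha\le C\rho.\tag{5.3}$$
As $\|S\bar u^h-\bar y^h\|\le Ch^2$, this proves (3.4a) and its analytic version.

Applying Lemma 5.1 to $d$ gives $\|Ed\|_{L^\infty}\le C\delta^s$, which is (3.4b). In the analytic case, Lemma 5.2 gives $\|Ed\|_{L^\infty}\le C|\log h|^6\rho$. Part (i) is proved.

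*Estimate for the original bounds.* Take $L=\ell$, the coordinate vectors as directions $\phi_k$, and $\tau=C_0\varepsilon_h$. Suppose first that $\ell\tau\le\sigma/2$, and define
$$\mathcal N_h=\{b\in Q:\ W(b,\tau)>\rho^2\}.$$
Integrating each $W_k$ first in the $k$-th variable and using (4.3), we obtain
$$\frac1{|Q|}\int_QW(b,\tau)\,db\le\frac{2\Lambda\ell^2\tau^2}r.\tag{5.4}$$
By Chebyshev's inequality, $|\mathcal N_h|/|Q|\le C\ell^2r^{-1}(\varepsilon_h/\rho)^2$. This is the asserted bound in both theorems. If $\ell\tau>\sigma/2$, the same bound holds with $\mathcal N_h=Q$, after enlarging $C$.

Let $b\in Q\setminus\mathcal N_h$ and let $\bar u$ solve $(\mathbf P_b)$. Lemmas 4.2 and 4.3 give
$$|\tilde u-\bar u|_\alpha^2\le2D(b^h-b)\le2\rho^2.$$
With (5.3) we get $|\bar u-\bar u^h|_\alpha\le C\rho$, and we conclude as in part (i). ∎

*Remark 5.3.* Since $D(z)\le2\Lambda\|z\|_\infty$, the state error is at most $C\varepsilon_h^{1/2}$ for every $b\in\mathcal B_\sigma$. Example 3 shows that this order can occur at exceptional bounds.

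*Remark 5.4.* Without state constraints there is no exceptional set, and the order is higher. Squaring (5.1) and integrating in $x$ gives $\|Eu\|\le C(\delta^{-2}\|Su\|+\delta^s\|u\|_1)$. For $\ell=0$, the choice $\delta=h^{2/(s+4)}$ and (3.1a) then give (5.2) and (5.3) with $\rho=h^{2(s+2)/(s+4)}$. By Theorem 3.5, a single pointwise constraint therefore lowers the uniform order.

## 6. Comments on the cases $M=\infty$ and $\ell=\infty$

### 6.1. Infinitely many actuators

Let $\Xi$ be a compact metric space. Let $\xi\mapsto e_\xi$ be continuous from $\Xi$ to $L^2(\Omega)$, with $\|e_\xi\|_{C^s(\bar\Omega)}\le B$. A typical case is a fixed profile with variable position $\xi$.

The controls are now the signed measures in a weak\*–closed convex set $\mathcal U_{ad}\subset\mathcal M(\Xi)$. We take $\alpha=0$ and $Eu=\int_\Xi e_\xi\,du(\xi)$, and $\|u\|_1$ denotes the total variation. The rest of Hypothesis 2.2 is retained, as is Hypothesis 3.1. Only the state equation is discretized.

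**COROLLARY 6.1.** *Theorems 3.3 and 3.4 hold in this setting. Moreover, for almost every $b\in\mathcal B_\sigma$ there is $h(b)>0$ such that the solutions of $(\mathbf P_b)$ and $(\mathbf P_b^h)$ satisfy (3.4) for all $h\le h(b)$.*

*Proof.* We still have $\|Eu\|_{C^s}\le B\|u\|_1$, and likewise for the derivative bounds of Theorem 3.4. The operators $S$ and $S_h$ map weak\* convergent sequences to uniformly convergent ones, so minimizers exist. Finite dimensionality of the control space was used nowhere else.

Put $\theta=(s+3)/(s+6)$. By (5.4), for large $n$ the sets $\{b\in Q:W(b,2^{-n})>2^{-2\theta n}\}$ have summable measures. The Borel–Cantelli lemma and the monotonicity of $W$ in $\tau$ show that, for almost every $b\in Q$, we have $W(b,\tau)\le4\tau^{2\theta}$ for all small $\tau$. We conclude as in Section 5 and cover $\mathcal B_\sigma$ by countably many cubes. ∎

### 6.2. Infinitely many constraints

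We now impose $y\le b$ on an arbitrary compact set $K\subset\Omega_0$. Thus $b\in C(K)$, $Zu=Su|_K$, and $\mathcal B_\sigma=\{b\in C(K):b\ge Zu^\circ+\sigma\}$. The controls are as in Section 2 or Section 6.1.

The positive cone of $C(K)$ has interior points. Hence Theorem 2.3 and Lemmas 4.2 and 4.3 hold with the same proofs, the multipliers being positive measures on $K$.

We smooth the discrete state before imposing the constraint; compare the averaging in [3]. After a dilation we may assume $\bar\Omega\subset(-\pi,\pi)^2$. The functions
$$\phi_k(x)=\cos(k\cdot x-\pi/4),\qquad k\in\mathbb Z^2,$$
form an orthogonal basis of $L^2((-\pi,\pi)^2)$ and all have the same norm. Let $\Pi_N$ be the orthogonal projection onto the span of the $L=(2N+1)^2$ functions with $|k|_\infty\le N$. Fix $\chi\in C_c^\infty(\Omega_1)$ with $\chi=1$ on $\Omega_0$. The *filtered problem* is $(\mathbf P_b^h)$ with
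$$Z_hu=\Pi_N(\chi S_hu)|_K.$$

**THEOREM 6.2.** *Let Hypotheses 2.2 and 3.1 hold, and let $q\ge4$ and $0<r\le1$. Let*
$$b=b^0+r\sum_{k\in\mathbb Z^2}(1+|k|)^{-q}\,\omega_k\,\phi_k,$$
*where $b^0\in C(K)$ and the $\omega_k$ are independent and uniformly distributed on $[-1,1]$. Assume that all such $b$ belong to $\mathcal B_\sigma$. Choose $N=\lfloor h^{-4/(s+q+4)}\rfloor$. Then, for $h\le h_0$, the solutions of $(\mathbf P_b)$ and of the filtered problem satisfy*
$$\Big(\mathbb E\big[\|\bar y-\bar y^h\|^2+\alpha\|\bar u-\bar u^h\|_2^2\big]\Big)^{1/2}\le Cr^{-1/2}\,h^{\frac{2s}{s+q+4}}.$$
*Here $C$ and $h_0$ may also depend on $q$ and $\chi$, but not on $K$. Almost surely, the error in the same norm is $O(h^{2(s-2)/(s+q+4)})$.*

If the actuators are bounded in every $C^s$, any order below two is thus obtained by taking $s$ large.

*Proof.* Put $\tau_N=N^{-(s+q+4)/2}$, so that $h^2\le\tau_N\le N^{-4-s/2}$. On $K$ we have
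$$(Z-Z_h)u=\Pi_N\big(\chi(S-S_h)u\big)+(I-\Pi_N)(\chi Su).\tag{6.1}$$

By (3.1a), the coefficient vector of the first term has Euclidean norm at most $Ch^2\|Eu\|$. The maximum norm of this term is therefore at most $CNh^2\|Eu\|$. By Proposition 2.1, the periodic $H^{s+1}$ norm of $\chi Su$ is at most $C\|u\|_1$. The Cauchy–Schwarz inequality then bounds the maximum norm of the second term by $CN^{-s}\|u\|_1$.

In particular, the operator norm of $Z-Z_h$ tends to zero uniformly in the data. Hence (3.3), the inclusion $b^h\in\mathcal B_{\sigma/2}$ and Lemma 4.1 remain valid. Lemma 5.1 with $\delta=1/N$ gives
$$Nh^2\|Eu\|\le C\big(N^{-s/2}\|Su\|+N^{-s}\|u\|_1\big).$$
So (5.2), and with it (5.3), holds with $\rho=N^{-s/2}$.

By (6.1), $b^h-b=z'+z''$, where $\|z''\|_\infty\le CN^{-s}$ and $z'$ is a combination of the $L$ functions $\phi_k$ with coefficients bounded by $C\tau_N$. Since $L\tau_N\to0$, Lemmas 4.2 and 4.3 apply for small $h$ and give
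$$D(b^h-b)\le D(z')+2\Lambda\|z''\|_\infty\le W(b,C\tau_N)+CN^{-s}.$$
By (4.2), (5.3) and the first estimate in (3.2), the squared error is at most
$$X_N:=C\big(N^{-s}+W(b,C\tau_N)\big).$$

For $|k|_\infty\le N$, the coefficient of $\phi_k$ in $b-b^0$ is uniform on an interval of length at least $crN^{-q}$. Integrating $W_k$ first with respect to this coefficient and using (4.3), we find
$$\mathbb E\,W(b,C\tau_N)\le Cr^{-1}N^qL^2\tau_N^2\le Cr^{-1}N^{-s}.$$
This proves the mean–square estimate. It also shows that $\sum_NN^{s-2}X_N$, summed over all large $N$, has finite expectation. Hence $X_N=O(N^{2-s})$ almost surely. ∎

*Remark 6.3.* The assumption $\beta>0$ was used only to bound 1–norms of controls. If $\mathcal U_{ad}$ is bounded in that norm, then $\beta=0$ is allowed, with constants depending on the bound. This includes semi–infinite problems of the type studied in [14].

## 7. Examples

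In this section $\Omega=(-1,1)^2$, $A=-\Delta$, $\alpha=0$, $\beta=1$, $\ell=1$ and $\mathcal U_{ad}=\mathbb R^M$. We write $\mathbb D_t$ for the disc of radius $t$ about the origin, take $\Omega_0=\mathbb D_{1/2}$, and abbreviate $v^h=G_h(-\Delta v)$. We fix two functions:

- $w\in C_c^\infty(\Omega)$ with $w=-1$ on $\mathbb D_{1/2}$;
- a radial $\Phi\in C_c^\infty(\mathbb D_1)$ with $\Phi(x)=-|x|^2$ on $\mathbb D_{1/2}$ and $\int\Phi=0$.

Examples 1 and 3 use the following meshes. Divide $\Omega$ into squares of side $H=1/n$, so that $h=\sqrt2H$. Cut the squares along the diagonal of slope $-1$ in the first and third quadrants, and of slope $+1$ in the other two. Four triangles meet at the origin and six at every other interior node.

We need a localized version of the known logarithmic effect of such a vertex [1, 2, 10].

**LEMMA 7.1.** *Let $8H\le\delta\le1/4$ and $v=\delta^2\Phi(\cdot/\delta)$. On the meshes above, uniformly in $\delta$,*
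$$v^h(0)=-\frac2{3\pi}H^2\log\frac\delta H+O(H^2).$$

*Proof.* Let $\lambda_z$ be the hat function of an interior node $z$, and let $I_h$ be the nodal interpolation operator. Whatever the direction of the diagonals, the stiffness matrix is the five–point stencil. With $f=-\Delta v$, set
$$r_z=(\nabla(v^h-I_hv),\nabla\lambda_z)=(f,\lambda_z)-\Big(4v(z)-\sum_{|z'-z|=H}v(z')\Big).$$

We have $\int\lambda_0=\frac23H^2$, and $\int\lambda_z=H^2$ for $z\ne0$. The stencil is exact on quadratics, and $f=4$ on $\mathbb D_{\delta/2}$. Hence $r_0=-\frac43H^2$, and $r_z=0$ for $0<|z|\le\delta/4$. Also $r_z=0$ for $|z|\ge2\delta$.

Among the remaining nodes, $O(\delta/H)$ lie on the axes, and there Taylor's formula gives $|r_z|\le CH^3/\delta$. At the other $O(\delta^2/H^2)$ nodes, $\lambda_z$ is even about $z$, so $|r_z|\le CH^4/\delta^2$. Thus $\sum_z|r_z|\le CH^2$. Moreover $\sum_zr_z=0$, because $\sum_z\lambda_z=1$ on the supports of $v$ and $I_hv$.

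Let $g_h\in Y_h$ be the discrete Green function with pole at the origin. The potential kernel $a$ of the simple random walk on $\mathbb Z^2$ satisfies $a(0)=0$ and [11, §4.4]
$$\tfrac14\sum_{|k'-k|=1}a(k')-a(k)=\mathbf 1_{\{k=0\}},\qquad a(k)=\tfrac2\pi\log|k|+O(1)\quad(k\ne0).$$
Therefore $g_h(z)+\frac14a(z/H)$ is discretely harmonic, with boundary values $\frac1{2\pi}\log\frac1H+O(1)$. The discrete maximum principle gives
$$g_h(z)=-\frac1{2\pi}\log\max\{|z|,H\}+O(1).$$
Since $v(0)=0$ and $\sum_zr_z=0$, we conclude that
$$v^h(0)=\sum_z\Big(g_h(z)+\frac{\log\delta}{2\pi}\Big)r_z=\frac{r_0}{2\pi}\log\frac\delta H+O(H^2).\qquad∎$$

**Example 1 (proof of Theorem 3.5).** Let $y_d=0$ and $x_1=0$. Put $v_1=0$ and
$$\delta_k=2^{-k},\qquad v_k=\delta_k^{s+2}\Phi(\cdot/\delta_k)\quad(k\ge2),\qquad e_k=-\Delta(w+v_k)\quad(k\ge1).$$
By scaling, the $e_k$ are bounded in $C^s$. They are linearly independent, since the supports of $w,v_2,v_3,\dots$ have strictly decreasing outer radii. With $u^\circ=(3,0,\dots,0)$ we have $\mathcal B_1=[-2,\infty)$.

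*The exact problem.* Every state has the form
$$Su=tw+v,\qquad t=\sum_ku_k,\qquad v=\sum_ku_kv_k,$$
with $v(x_1)=0$ and $(w,v)=0$. Replacing $u$ by $(t,0,\dots,0)$ preserves feasibility and lowers the cost by at least $\frac12\|v\|^2$. Hence, for every bound $b'$, the optimal state is a multiple of $w$.

*Two bounds for the discrete cost.* Let $b\in[-2,-1]$ and set
$$m=-w^h(x_1),\qquad t_0=\frac{|b|}m,\qquad F(t)=\tfrac12t^2\|w^h\|^2+t.$$
Then $m\to1$ as $h\to0$, and $1\le F'\le C$ on $[0,t_0]$. The discrete constraint reads $t\ge t_0+v^h(x_1)/m$, and
$$J_h(u)=F(t)+t(w^h,v^h)+\tfrac12\|v^h\|^2+(\|u\|_1-t).$$

From now on, $t$ and $v$ belong to a discrete solution $\bar u^h$. By (3.3) and the convexity of $F$,
$$J_h(\bar u^h)\ge F(t_0)-C\big(|v^h(x_1)|+|(w^h,v^h)|\big).\tag{7.1}$$
Suppose that $k\le M$ and $\gamma:=-v_k^h(x_1)\in(0,1]$. The control whose only nonzero entry is $u_k=|b|/(m+\gamma)$ is feasible, and $u_k\le t_0-c\gamma$. Hence
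$$J_h(\bar u^h)\le F(t_0)-c\gamma+C\big(|(w^h,v_k^h)|+\|v_k^h\|^2\big).\tag{7.2}$$

The function $v$ is radial and supported in $\mathbb D_{1/4}$. At radius $\varrho$, the eigenvalues of its Hessian are
$$\frac{v'}\varrho=\varrho^{-2}\int_0^\varrho\varrho'\,\Delta v\,d\varrho'\qquad\text{and}\qquad v''=\Delta v-\frac{v'}\varrho.$$
Thus $\|v\|_{W^{2,\infty}}\le C\|\Delta v\|_{L^\infty}$. Since $v(0)=0$ and $(w,v)=0$, Proposition 3.2 gives
$$|v^h(0)|\le C\varepsilon_h\|\Delta v\|_{L^\infty},\qquad|(w^h,v^h)|\le Ch^2\|\Delta v\|_{L^\infty}.\tag{7.3}$$
The same estimates hold for each $v_k$.

*Choice of the scale.* Put $\delta_*=\varepsilon_h^{1/(s+6)}$. Choose $k$ with $\kappa\delta_*/2<\delta_k\le\kappa\delta_*$, where $\kappa>0$ is fixed below. For small $h$, depending on $\kappa$, we have $2\le k\le|\log h|\le M$ and $\delta_k\ge h^{1/2}$.

Lemma 7.1 then gives $c\,\varepsilon_h\delta_k^s\le\gamma\le1$, with $c$ independent of $\kappa$. Also
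$$\|v_k^h\|\le C(\delta_k^{s+3}+h^2\delta_k^{s+1})\le C\delta_k^{s+3}.$$
Thus (7.2) yields
$$J_h(\bar u^h)\le F(t_0)-\varepsilon_h\delta_k^s\big(c-C|\log h|^{-1}-C\kappa^{s+6}\big).$$
Fix $\kappa$ so small that the bracket is at least $c/2$ for small $h$. Comparison with (7.1) and (7.3) gives
$$\|\Delta v\|_{L^\infty}\ge c\,\delta_*^s.\tag{7.4}$$

*Conclusion.* On $\mathbb D_{1/4}$ we have $\Delta w=0$, and hence $E\bar u^h-E\bar u=-\Delta v$. So (7.4) is the lower bound for the source.

Next, $v$ is the exact state of $\bar u^h-(t,0,\dots,0)$, a control of bounded 1–norm. Apply Lemma 5.1 to this control with $\delta=\kappa'\delta_*$. For a small fixed $\kappa'$, (7.4) then gives $\|v\|\ge c\,\delta_*^{s+3}$. Since $\bar y$ is a multiple of $w$ and $(w,v)=0$,
$$\|\bar y-\bar y^h\|\ge\|v\|-Ch^2\ge c\,\varepsilon_h^{(s+3)/(s+6)}.\qquad∎$$

*Remark 7.2.* The set $\Xi=\{e_k:k\ge1\}$ is compact in $L^2(\Omega)$, because $e_k\to e_1$. The proof applies unchanged to $u\in\mathcal M(\Xi)$, the series for $v$ converging in $C^2$. Hence one fixed problem attains the orders of Corollary 6.1, for every $b\in[-2,-1]$ and every sufficiently fine mesh of the family.

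**Example 2 (arbitrary meshes).** The special meshes are needed only for the logarithm. Let $(\mathcal T_h)$ be any family on $\Omega$ satisfying Hypothesis 3.1. For each small $h$ we construct a problem with $M=2$ whose state error is at least $ch^{2(s+3)/(s+6)}$ for all $b\in[-2,-1]$.

Put $\delta=\kappa h^{2/(s+6)}$ and $\hat v=\delta^{s+2}\Phi(\cdot/\delta)$. Along an edge of a triangle containing the origin, $\hat v^h$ is affine while $\hat v=-\delta^s|x|^2$. This edge therefore contains a point $x_1$ with $|(\hat v^h-\hat v)(x_1)|\ge ch^2\delta^s$. We impose the constraint there.

Fix $\tilde w\in C_c^\infty(\Omega)$ with $\tilde w=1$ on $\mathbb D_{1/4}$ and $(\tilde w,w)=0$. Set $v_2=\pm(\hat v-\hat v(x_1)\tilde w)$, so that $v_2(x_1)=0$ and $(w,v_2)=0$. Since $|\hat v(x_1)|\le h^2\delta^s$, Proposition 3.2 shows that, for the appropriate sign and small $h$,
$$\gamma=-v_2^h(x_1)\ge ch^2\delta^s,\qquad|(w^h,v_2^h)|\le Ch^2\delta^{s+1},$$
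$$\|v_2\|\ge c\delta^{s+3},\qquad\|v_2^h\|\le C\delta^{s+3}.$$

Take $y_d=0$, $e_1=-\Delta w$ and $e_2=-\Delta(w+v_2)$. These data satisfy Hypothesis 2.2 uniformly in $h$. As in Example 1, $\bar u_2=0$, and (7.1) and (7.2) hold. For a small fixed $\kappa$ they give
$$F(t_0)-C|\bar u_2^h|\gamma\le J_h(\bar u^h)\le F(t_0)-c\gamma.$$
Hence $|\bar u_2^h-\bar u_2|\ge c$, and
$$\|\bar y-\bar y^h\|\ge c\|v_2\|-Ch^2\ge ch^{2(s+3)/(s+6)}.$$

**Example 3 (exceptional bounds).** We show that $\mathcal N_h$ cannot be omitted from Theorem 3.3, even for two actuators bounded in every $C^s$. Return to the meshes of Lemma 7.1 and to $x_1=0$.

Let $v$ be the positive multiple of $\Phi(4\,\cdot)$ with $\|v\|=1$, and put $\eta=\varepsilon_h^{1/2}$. Then $v^h(0)\le-c\eta^2$ for small $h$. Take $e_i=-\Delta y_i$, where
$$y_1=v-\eta w,\qquad y_2=w,\qquad y_d=(2+\eta/2)v,\qquad b=\eta.$$
The control $(0,1)$ is a Slater point with margin one. For $\bar u=(1,0)$ and $\nu=\frac12-\eta\|w\|^2>0$, the constraint is active and
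$$(\bar y-y_d,y_1)+\nu y_1(0)=-1,\qquad(\bar y-y_d,y_2)+\nu y_2(0)=-\tfrac12.$$
Since $\beta=1$, the control $\bar u$ is optimal.

Suppose that $\|\bar y-\bar y^h\|=o(\eta)$ along a sequence $h\to0$. The states $y_1,y_2$ are uniformly linearly independent, so $\bar u^h=(1,0)+o(\eta)$. Discrete stationarity in the first component gives $\nu^hy_1^h(0)=\eta/2+o(\eta)$. As $y_1^h(0)=\eta+O(\eta^2)$, it follows that $\nu^h\to\frac12$, and the discrete constraint is active.

In the second component,
$$(\bar y^h-y_d,y_2^h)+\nu^hy_2^h(0)\to-\tfrac12,$$
which forces $\bar u_2^h=0$. Since $y_1^h(0)\le\eta-c\eta^2+O(\eta^3)$, we obtain
$$\bar u_1^h=\frac\eta{y_1^h(0)}\ge1+\frac{c\eta}2.$$
This contradicts $\bar u_1^h=1+o(\eta)$. Therefore $\|\bar y-\bar y^h\|\ge c\,h|\log h|^{1/2}$ for all small $h$, matching the bound of Remark 5.3.

## REFERENCES

[1] Andreev, V. B. The logarithmic factor in the $L_\infty$-norm error estimate for linear finite elements is sharp (in Russian). *Semin. I. Vekua Inst. Appl. Math. Rep., 4* (1989), no. 3, 17–20.

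[2] Blum, H., Lin, Q., Rannacher, R. Asymptotic error expansion and Richardson extrapolation for linear finite elements. *Numer. Math., 49* (1986), 11–37.

[3] Bramble, J. H., Schatz, A. H. Higher order local accuracy by averaging in the finite element method. *Math. Comp., 31* (1977), 94–111.

[4] Casas, E., Clason, C., Kunisch, K. Approximation of elliptic control problems in measure spaces with sparse solutions. *SIAM J. Control Optim., 50* (2012), 1735–1752.

[5] Ciarlet, P. G. *The Finite Element Method for Elliptic Problems.* North-Holland (1978).

[6] Evans, L. C., Gariepy, R. F. *Measure Theory and Fine Properties of Functions.* CRC Press (1992).

[7] Gilbarg, D., Trudinger, N. S. *Elliptic Partial Differential Equations of Second Order.* Springer (1998).

[8] Grisvard, P. *Elliptic Problems in Nonsmooth Domains.* Pitman (1985).

[9] Hafemeyer, D., Mannel, F., Neitzel, I., Vexler, B. Finite element error estimates for one-dimensional elliptic optimal control by BV functions. arXiv:1902.05893.

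[10] Kopteva, N. Logarithm cannot be removed in maximum norm error estimates for linear finite elements in 3D. *Math. Comp., 88* (2019), 1527–1532.

[11] Lawler, G. F., Limic, V. *Random Walk: A Modern Introduction.* Cambridge University Press (2010).

[12] Leykekhman, D., Vexler, B., Walter, D. Numerical analysis of sparse initial data identification for parabolic problems. arXiv:1905.01226.

[13] Luenberger, D. G. *Optimization by Vector Space Methods.* Wiley (1969).

[14] Merino, P., Neitzel, I., Tröltzsch, F. On linear-quadratic elliptic control problems of semi-infinite type. *Applicable Analysis, 90* (2011), 1047–1074.

[15] Merino, P., Nenjer, A. Error estimates for the FEM approximation of state-constrained elliptic optimal control problems with sparsity in a finite-dimensional control space. Preprint.

[16] Merino, P., Tröltzsch, F., Vexler, B. Error estimates for the finite element approximation of a semilinear elliptic control problem with state constraints and finite dimensional control space. *ESAIM Math. Model. Numer. Anal., 44* (2010), 167–188.

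[17] Pieper, K., Vexler, B. A priori error analysis for discretization of sparse elliptic optimal control problems in measure space. *SIAM J. Control Optim., 51* (2013), 2788–2808.

[18] Robinson, S. M. Generalized equations and their solutions, Part II: Applications to nonlinear programming. *Math. Programming Study, 19* (1982), 200–221.

[19] Schatz, A. H., Wahlbin, L. B. Interior maximum norm estimates for finite element methods. *Math. Comp., 31* (1977), 414–442.

[20] Spielman, D. A., Teng, S.-H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM, 51* (2004), 385–463.

[21] Stadler, G. Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl., 44* (2009), 159–181.

[22] van de Geer, S., Lederer, J. The Lasso, correlated design, and improved oracle inequalities. *IMS Collections, 9* (2013), 303–316.

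[23] Wilhelmsen, D. R. A Markov inequality in several dimensions. *J. Approx. Theory, 11* (1974), 216–220.
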